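# Partition inequalities for multicommodity network design: exact facet conditions and complete descriptions

Claude

*Autonomous unpublished manuscript*

**Summary.** Stoer and Dahl gave sufficient conditions under which partition, cut and lifted two-cover inequalities define facets of the polytope of multicommodity network design with discrete capacities. For the model without failures, and assuming full dimension, we give necessary and sufficient conditions in terms of cuts for partition inequalities with connected shores. Testing these conditions is $D^p$-complete. For the same model we determine all pairs of a connected supply graph and a demand graph for which partition inequalities and ordering constraints describe the polytope for all capacities and demand values. For arbitrary failure states, again assuming full dimension, we show that every facet with positive right-hand side of the underlying connectivity polytope lifts to a facet. If the facet has 0/1 coefficients, a valid band on its support gives a facet exactly when it is maximal.

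*Mathematics Subject Classification (2020):* 90C57, 90C35

## 1. Introduction

Transmission capacity is bought in a few standard sizes, and a network built from these sizes must often carry its traffic even when some components are out of service. Stoer and Dahl [19] modeled this planning task as a 0/1 program, called MULTISUN. Each edge receives one capacity from a finite list, whose largest member can carry the total demand. The chosen capacities must allow a fractional multicommodity flow in every operating state.

The main results of [19] transfer inequalities from connectivity network design to this model. One selects a *band* $B$, that is, one capacity level on each edge of the inequality, and counts the edges that reach their level. A partition of the nodes into $p$ shores gives the partition inequality $x(B)\ge p-1$. By Theorem 24 of [19], it defines a facet of the polytope without failures if the band is valid and maximal and the partition gives a facet of the connected subgraph polytope. Theorems 28 and 31 of [19] treat cut and lifted two-cover inequalities under single edge failures, each with one more hypothesis. All three theorems give sufficient conditions.

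Our aim is to decide exactly which of these inequalities define facets, and when the partition inequalities give all nontrivial facets. Results 1 and 3 assume, as in [19], that the polytope is full-dimensional.

1. Without failures, we characterize validity and the facet property of $x(B)\ge p-1$ for all partitions with connected shores (Theorem 12). This contains Theorem 24 of [19]. There are rings on $n$ nodes where that theorem yields one facet and ours yields at least $2^{\lceil n/3\rceil}$. Testing validity, which Stoer and Dahl suspected to be difficult, is coNP-complete, and testing the facet property is $D^p$-complete (Theorem 15).
2. Without failures, we determine the supply and demand graphs for which partition inequalities and ordering constraints give a complete linear description for all data (Theorem 19). Every block that carries traffic must be an edge or a cycle, and on each such cycle no demand chord may cross two others.
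3. For arbitrary failure states, every facet with positive right-hand side of the connectivity polytope lifts to a facet. For 0/1 facets, maximality among the valid bands is necessary and sufficient (Theorem 5). This covers the facets of all three theorems of [19], and it applies to node failures and multiple failures.

The model was developed further by Dahl and Stoer [10] and Wessäly [20]. Much other work concerns *network loading*, where capacity comes in arbitrary integer multiples of given modules; see the survey [2], and [5] for survivability. For network loading, Agarwal [1] and Raack et al. [18] lift facets from shrunken graphs, and Avella et al. [3] show that tight metric inequalities give an implicit complete description. Explicit descriptions are known for three-node networks [4, 14]. These results do not cover arbitrary capacity lists. The facet conditions for uncapacitated partition inequalities are due to Grötschel and Monma [12]. The class $D^p$ was introduced by Papadimitriou and Yannakakis [17] in their study of facet recognition; see Chen and Zhu [6] for knapsack facets.

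Section 2 recalls the model. Section 3 contains the results for arbitrary failure states. Partition inequalities are studied in Sect. 4 and complete descriptions in Sect. 5. Some open questions close the paper.

Graphs have no loops but may have parallel edges, and two parallel edges form a cycle. For a node set $U$, we write $G[U]$ for the induced subgraph and $\delta_G(U)$ for the set of edges with exactly one end in $U$. A *block* is a maximal connected subgraph without a cut node. We write $\chi^A$ for the incidence vector of $A$, and $x(A)=\sum_{i\in A}x_i$.

## 2. Mathematical model

We are given a connected supply graph $G=(V,E)$ and a demand graph $H=(V,D)$ with $D\neq\emptyset$ and positive demand values $d$. Each edge $e\in E$ has capacities
$$0=M_e^0<M_e^1<\dots<M_e^{T_e},\qquad M_e^{T_e}\ge d(D),$$
with steps $m_e^t=M_e^t-M_e^{t-1}$. All data are rational. Each operating state $s$ in a finite set $S$ has operating edges $E(s)\subseteq E$ and demands $D(s)\subseteq D$.

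A *design* $\ell$ assigns a level $\ell_e\in\{0,\dots,T_e\}$ to every edge. It is *feasible* if, in every state $s$, the capacities $M_e^{\ell_e}$ on $E(s)$ allow a multicommodity flow for $D(s)$. Raising levels preserves feasibility.

Let $I=\{(e,t)\mid e\in E,\ 1\le t\le T_e\}$. We identify $\ell$ with the vector $x\in\{0,1\}^I$ in which $x_e^t=1$ exactly when $t\le \ell_e$. Thus designs are the integer solutions of the *ordering constraints*
$$1\ge x_e^1\ge\dots\ge x_e^{T_e}\ge0\qquad(e\in E).\tag{1}$$
The convex hull of the feasible designs is $\mathrm{MSUN}_S$. If the only state has $E(s)=E$ and $D(s)=D$, we write $\mathrm{MSUN}_\emptyset$.

A set $C\subseteq E$ is *$S$-connected* if, for every $s$, the edges of $C\cap E(s)$ connect the two ends of each demand in $D(s)$. The edges of positive level in a feasible design form an $S$-connected set. Conversely, if $C$ is $S$-connected, then its *top design*, with level $T_e$ on $C$ and level 0 elsewhere, is feasible.

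Let $\mathrm{CON}_S\subseteq\mathbb R^E$ be the convex hull of the incidence vectors of $S$-connected sets. If the demand edges form a connected graph, this is the polytope CON of [19] in the case of no failures, and 2ECON in the case of single edge failures.

In Sects. 3 and 4 we assume that
$$E\setminus\{e\}\text{ is $S$-connected for every }e\in E.\tag{2}$$
Then every design with at most one edge below its top level is feasible, so $\mathrm{MSUN}_S$ and $\mathrm{CON}_S$ are full-dimensional. If (2) fails for $e$, all feasible designs satisfy $x_e^1=1$. Hence (2) is equivalent to full dimension.

## 3. Facets derived from connectivity network design

A *band* of a nonempty set $F\subseteq E$ is a set $B=\{(e,t_e)\mid e\in F\}\subseteq I$. A different band of $F$ is *above* $B$ if none of its levels is smaller. For a positive integer $\alpha$, consider
$$x(B)\ge\alpha.\tag{3}$$
If (3) is valid, we call $B$ *maximal* when $x(B')\ge\alpha$ is valid for no band $B'$ above $B$. A design is *tight* for an inequality if it is feasible and satisfies it with equality.

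For $A\subseteq F$, let $\ell^A$ be the design with level $t_e-1$ on $F\setminus A$ and top level on all other edges. We call $A$ *sufficient* if $\ell^A$ is feasible.

**Proposition 4.** *Assume (2). Inequality (3) is valid for $\mathrm{MSUN}_S$ if and only if every sufficient set has at least $\alpha$ elements. A valid inequality (3) defines a facet if and only if*

*(i) the incidence vectors of the sufficient sets of size $\alpha$ span $\mathbb R^F$;*

*(ii) $B$ is maximal; and*

*(iii) every edge of $E$ has level 0 in some tight design.*

*Proof.* For a design $\ell$, put $A(\ell)=\{e\in F\mid \ell_e\ge t_e\}$. Then $x(B)=|A(\ell)|$, $\ell\le\ell^{A(\ell)}$ and $A(\ell^A)=A$. So the sufficient sets are exactly the sets $A(\ell)$ with $\ell$ feasible. This proves the first assertion.

Let (3) be valid. By (1), lowering a band preserves validity. Hence $B$ is maximal if and only if no single $t_e$ can be increased by one. Such an increase reduces $x(B)$ by one at designs with $\ell_e=t_e$ and leaves it unchanged at all others. Thus (ii) is equivalent to

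(ii′) for each $e\in F$ with $t_e<T_e$, some tight design has $\ell_e=t_e$.

Suppose that (3) defines a facet. Every equation satisfied by all tight designs is then a multiple of $x(B)=\alpha$, so no nontrivial such equation is homogeneous. Failure of (i) would give a homogeneous equation. So would failure of (ii′), namely $x_e^{t_e}=x_e^{t_e+1}$. Failure of (iii) would give $x_e^1=1$. Then (3) would be $x_e^1\ge1$, contrary to (2).

Conversely, assume (i)–(iii), and let $b^{\mathrm T}x=\beta$ hold for all tight designs. Take a tight design with $\ell_e=0$. Raise $\ell_e$ one step at a time, up to $t_e-1$ if $e\in F$ and up to $T_e$ otherwise. All these designs are tight, so the corresponding coefficients of $b$ vanish. Starting from (ii′), we get $b_e^t=0$ for $e\in F$ and $t>t_e$ in the same way. Now $b-(\beta/\alpha)\chi^B$ is supported on $B$ and orthogonal to all tight designs. By (i) it is zero. □

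For fixed $\alpha$ and explicitly listed states, this is a polynomial test. One enumerates the sets $A$ with $|A|\le\alpha$ and checks by linear programming the design $\ell^A$ and the designs obtained from it by lowering one level. In particular, the facet property of the cut inequalities $x(B)\ge2$ of [19] is decided in polynomial time, whatever their shores look like.

The next proof uses sequential lifting, which goes back to Padberg [16]. We lift all levels of an edge in one step.

**Theorem 5.** *Assume (2). Let $a^{\mathrm T}y\ge\alpha$ define a facet of $\mathrm{CON}_S$, where $a$ is integral and $\alpha>0$.*

*(i) There are nonnegative integers $a_e^t$ with $\sum_t a_e^t=a_e$ for all $e$ such that*
$$\sum_{(e,t)\in I}a_e^tx_e^t\ge\alpha\tag{6}$$
*defines a facet of $\mathrm{MSUN}_S$.*

*(ii) If $a=\chi^F$ and $B$ is a band of $F$, then $x(B)\ge\alpha$ defines a facet of $\mathrm{MSUN}_S$ if and only if it is valid and $B$ is maximal.*

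*Proof.* Choose $S$-connected sets $C_1,\dots,C_{|E|}$ whose incidence vectors are affinely independent and lie on the given facet. Since $\alpha>0$, these vectors are linearly independent. For the same reason, the inequality is not a positive multiple of $y_e\ge0$ or $-y_e\ge-1$. Thus every edge $e$ belongs to some $C_i$ and is missing from some $C_j$. Adding $e$ to $C_j$ shows that $a_e\ge0$. Note also that $\alpha$ is an integer.

(i): We maintain nondecreasing integer functions $\varphi_e$ on $\{0,\dots,T_e\}$ with $\varphi_e(0)=0$, $\varphi_e(T_e)=a_e$ and
$$\sum_{e\in E}\varphi_e(\ell_e)\ge\alpha\quad\text{for all feasible }\ell.\tag{7}$$
Initially, $\varphi_e(t)=a_e$ for all $t\ge1$. Process the edges in any order. When $e$ is processed, redefine
$$\varphi_e(t):=\alpha-\min\Big\{\sum_{f\ne e}\varphi_f(\ell_f)\ \Big|\ \ell\text{ feasible},\ \ell_e=t\Big\}\qquad(0\le t\le T_e).$$
The minimum exists by (2), and (7) is preserved. The new function is integral, and it is nondecreasing because raising $\ell_e$ preserves feasibility. It is at most the old function, by (7). The two agree at $0$ and $T_e$, because the top designs of the $C_i$ are tight.

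At this step choose a minimizer $\ell^{e,t}$ for each $t$ with $0<t<T_e$. We may assume that each unprocessed edge $f$ has level $0$ or $T_f$ in it, since $\varphi_f$ is still constant on the positive levels. Then $\ell^{e,t}$ stays tight in all later steps.

Finally put $a_e^t=\varphi_e(t)-\varphi_e(t-1)$, so that (7) becomes (6). List the top designs of the $C_i$ first, and then the designs $\ell^{e,t}$ in the order of their construction. The linear function $x_e^t-x_e^{t+1}$ equals 1 at $\ell^{e,t}$ and vanishes at all earlier designs of the list. So we have $|E|+\sum_e(T_e-1)=|I|$ affinely independent tight designs.

(ii): The top designs of the $C_i$ are tight for $x(B)\ge\alpha$. Every edge has level 0 in one of them, and the vectors $\chi^{C_i\cap F}$ span $\mathbb R^F$. Hence conditions (i) and (iii) of Proposition 4 hold, and the claim follows. □

*Remark 8.* Stoer and Dahl observed that their technique should apply to further connectivity inequalities, such as node-partition inequalities. Theorem 5 proves this for every facet of $\mathrm{CON}_S$ with positive right-hand side. It does not need the hypotheses numbered (ii) in their Theorems 28 and 31. The notions of maximality differ, however. Those two theorems compare $B$ with the bands that satisfy certain sufficient conditions for validity, while we compare it with all valid bands.

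## 4. Partition inequalities

From now on we consider $\mathrm{MSUN}_\emptyset$. Let $\mathscr P=\{V_1,\dots,V_p\}$, $p\ge2$, be a partition of $V$ into *shores*. Let $\hat E$ be the set of edges between different shores. Shrinking the shores gives a connected graph $\hat G$ with edge set $\hat E$, in which parallel edges are kept. A *$\mathscr P$-bond* is a union $U$ of shores such that both $U$ and $V\setminus U$ induce nonempty connected subgraphs of $\hat G$.

Given a band $B$ of $\hat E$, put $u_e=M_e^{t_e-1}$ for $e\in\hat E$ and $u_e=0$ otherwise. The *deficit* of $U\subseteq V$ is
$$\operatorname{def}(U)=d(\delta_H(U))-u(\delta_G(U)).\tag{9}$$

**Definition 10.** *The band $B$ is deficient if every $\mathscr P$-bond has positive deficit. In this case*
$$x(B)\ge p-1\tag{11}$$
*is called a partition inequality.*

Deficient bands are the "valid $\mathscr P$-bands" of [19], except that we do not require a terminal in every shore. If $B$ is deficient, each sufficient set meets $\delta_G(U)$ for every $\mathscr P$-bond $U$. It therefore contains a spanning tree of $\hat G$, and (11) is valid. This is Proposition 22 of [19].

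### 4.1. Facet conditions

If $G[V_i]$ is connected and $g$ is a bridge of it, let $\mathscr P_g$ be the partition obtained by splitting $V_i$ into the two components of $G[V_i]-g$.

**Theorem 12.** *Assume (2), let every $G[V_i]$ be connected, and let $B$ be a band of $\hat E$. Then (11) is valid for $\mathrm{MSUN}_\emptyset$ if and only if $B$ is deficient. It defines a facet if and only if $B$ is deficient and the following conditions hold:*

*(i) $\hat G$ has no cut node.*

*(ii) For every $e\in\hat E$ with $t_e<T_e$ there is a $\mathscr P$-bond $U$ with $e\in\delta_G(U)$ and $\operatorname{def}(U)\le m_e^{t_e}$.*

*(iii) For every bridge $g$ of a graph $G[V_i]$ there is a $\mathscr P_g$-bond $U$ with $g\in\delta_G(U)$ and $\operatorname{def}(U)\le0$.*

*Proof.* We have seen that deficiency implies validity. Suppose that a $\mathscr P$-bond $U$ has $\operatorname{def}(U)\le0$. Let $A$ be the union of spanning trees of its two sides in $\hat G$, so that $|A|=p-2$. In $\ell^A$, both $U$ and $V\setminus U$ are connected by edges of top capacity, and the capacity of $\delta_G(U)$ is at least $d(\delta_H(U))$. Distribute the crossing demands over the edges of this cut, and complete all routes by paths of top capacity within the two sides. This shows that $A$ is sufficient, so (11) is invalid.

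Now let $B$ be deficient. The sufficient sets of size $p-1$ are exactly the spanning trees of $\hat G$, because the shores are connected. We compare (i)–(iii) with the three conditions of Proposition 4.

*Rank.* If $\hat G$ has a cut node, then $\hat E$ splits into two sets $E_1,E_2$ in which all spanning trees have fixed positive numbers $n_1,n_2$ of edges. All trees are then orthogonal to $n_2\chi^{E_1}-n_1\chi^{E_2}$. If $\hat G$ has no cut node, any two edges $e,f$ lie on a common cycle, so two spanning trees differ just by the exchange of $e$ and $f$. A vector orthogonal to all trees is then constant, and hence zero. Thus (i) is equivalent to Proposition 4(i).

*Maximality.* Increasing $t_e$ by one reduces $\operatorname{def}(U)$ by $m_e^{t_e}$ if $e\in\delta_G(U)$, and changes no other deficit. By the first assertion of the theorem, (ii) is equivalent to Proposition 4(ii).

*Level zero.* Assume (i). We have $|\hat E|\ge2$, since otherwise $\hat E$ would be a bridge of $G$ that separates a demand, contrary to (2). So $\hat G$ has no bridge. Let $e$ be an edge of $\hat E$, or an edge inside a shore that is not a bridge of that shore. Then $\hat G$ and all shores have spanning trees that avoid $e$. The top design of their union is tight and has $\ell_e=0$.

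It remains to consider a bridge $g$ of a shore. A tight design with $\ell_g=0$ exists if and only if $x(B)+x_g^1\ge p$ is invalid. This is inequality (11) for the partition $\mathscr P_g$ and the band $B\cup\{(g,1)\}$. The shores of $\mathscr P_g$ are connected, and the vector $u$ is unchanged. By the first assertion, the inequality is invalid if and only if some $\mathscr P_g$-bond $U$ has $\operatorname{def}(U)\le0$. Such a set $U$ has $g\in\delta_G(U)$, for otherwise it would be a $\mathscr P$-bond. Hence, given (i), condition (iii) is equivalent to Proposition 4(iii). □

A partition that gives a facet of CON has connected shores, and no bridge of a shore separates terminals of that shore [12]. Theorem 24 of [19] is limited to such partitions. The following example shows how much this excludes.

*Example 13.* Let $G$ be the cycle on nodes $0,\dots,n-1$, $n\ge4$, in which $e_i$ joins $i-1$ and $i$ modulo $n$, for $1\le i\le n$. There is a unit demand between node 0 and every other node. Each edge has the positive capacities $1$ and $n-1$.

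The only partition that gives a facet of CON is the partition into single nodes. A band on at least two edges, with the remaining paths as shores, is deficient exactly when $u_{e_i}+u_{e_j}<|i-j|$ for all pairs of its edges. A deficient band of $E$ therefore has all levels equal to 1. So Theorem 24 of [19] yields exactly one facet.

For $J\subseteq\{1,4,7,\dots\}\cap\{1,\dots,n\}$ put
$$B_J=\{(e_j,2)\mid j\in J\}\cup\{(e_i,1)\mid |i-j|\ge2\text{ for all }j\in J\}.$$
This band uses $e_1$ and $e_4$, and it is deficient. Every $k\in\{1,\dots,n\}$ satisfies $|k-i|\le u_{e_i}$ for some edge $e_i$ of the band. For $e_k$ outside the band, this gives condition (iii). For $(e_k,1)\in B_J$, the same fact applied to $k-1$ or $k+1$ gives condition (ii). As $\hat G$ is a cycle, we obtain $2^{\lceil n/3\rceil}$ different facets.

Partitions with disconnected shores are covered by Proposition 4 but not by Theorem 12. They can give facets as well.

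*Example 14.* Let $G$ be the complete graph on $r,z,v_1,v_2,v_3$ without the edge $rz$, and let $d_{rv_i}=2$ for $i=1,2,3$. The edges $zv_i$ have positive capacities 1 and 6, and all other edges have only the capacity 6. Take the shores $\{r,z\},\{v_1\},\{v_2\},\{v_3\}$ and the band of top levels. A set of $j$ nodes $v_i$ has deficit $j$, so the band is deficient.

The top designs of the spanning trees of $G-z$ are tight. For $\{i,j,k\}=\{1,2,3\}$, so is the design with capacity 6 on $zv_i,rv_j,rv_k$ and capacity 1 on $zv_j,zv_k$. These designs verify conditions (i) and (iii) of Proposition 4, and (ii) is trivial. Thus $x(B)\ge3$ defines a facet.

### 4.2. Complexity

The conditions of Theorem 12 can be checked in time $2^p$ times a polynomial in the input size. For unbounded $p$ no polynomial test exists unless P = NP. Recall that $D^p$ consists of the intersections of a language in NP with a language in coNP.

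**Theorem 15.** *In the setting of Theorem 12, deciding whether (11) is valid is coNP-complete, and deciding whether it defines a facet is $D^p$-complete. Both statements hold even if $G$ is complete, all shores are single nodes, $T_e\le3$ for all $e$, and the data are polynomially bounded integers.*

*Proof.* A $\mathscr P$-bond of nonpositive deficit certifies invalidity, and conditions (i)–(iii) have polynomial certificates. This proves membership.

Let $(N,L)$ be a simple graph with $n\ge2$ nodes and stability number $\sigma$, and let $1\le k\le n$. Deciding $\sigma\le k$ is coNP-complete, and deciding $\sigma=k$ is $D^p$-complete [17]. Let $G$ be complete on $N\cup\{r,z\}$, with single nodes as shores. The demands are
$$d_{ri}=\deg_L(i)+1,\qquad d_{zi}=2\qquad(i\in N).$$
The edge $rz$ has positive capacities $2n-k-1$, $2n-k$ and $d(D)$. The edges of $L$ have positive capacities $1$ and $d(D)$. All other edges have only $d(D)$. Let $t_e=2$ on $L\cup\{rz\}$ and $t_e=1$ elsewhere.

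A nonempty set $W\subseteq N$ has deficit at least $3|W|$. Up to complementation, the remaining $\mathscr P$-bonds are the sets $W\cup\{z\}$ with $W\subseteq N$. If $L(W)$ denotes the set of edges of $L$ inside $W$, then
$$\begin{aligned}\operatorname{def}(W\cup\{z\})&=2n+\sum_{i\in W}(\deg_L(i)-1)-|\delta_L(W)|-(2n-k-1)\\&=k+1-|W|+2|L(W)|.\end{aligned}$$
Since $|W|-|L(W)|\le\sigma$, the minimum of this expression is $k+1-\sigma$, attained at a maximum stable set. So (11) is valid exactly when $\sigma\le k$. Conditions (i) and (iii) of Theorem 12 hold trivially. Condition (ii) concerns only $rz$ and says that $k+1-\sigma\le1$. Hence (11) defines a facet exactly when $\sigma=k$. □

## 5. Complete descriptions based on partition inequalities

In this section we do not assume (2).

### 5.1. Blocks and cycles

Let $K$ be a block of $G$. For $v\in V$, let $\pi_K(v)$ be the unique node of $K$ in the component of $(V,E\setminus E(K))$ that contains $v$. The *chords* of $K$ are the distinct two-element sets $\{\pi_K(v),\pi_K(w)\}$ with $vw\in D$. The *weight* of a chord is the total demand that projects onto it. The ends of a chord may be adjacent in $K$.

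A $[v,w]$-path consists of one $[\pi_K(v),\pi_K(w)]$-path in each block where these two nodes differ, and the pieces can be chosen independently. Hence $\mathrm{MSUN}_\emptyset$ is the Cartesian product of the polytopes of the blocks, with the weighted chords as demands. Taking preimages of shores under $\pi_K$ shows that a partition inequality of $K$ with connected shores is also one of $G$.

Suppose that $K$ is a cycle. A chord divides its edges into two nonempty paths, the *sides* of the chord. Two chords *cross* if they have four distinct ends that alternate on $K$. Equivalently, each side of one shares an edge with each side of the other.

Let $\Delta(e,f)$ be the total weight of the chords that have $e$ and $f$ on different sides. Okamura and Seymour [15] proved that the cut condition guarantees a multicommodity flow in a planar graph with all terminals on one face. It suffices to check minimal cuts. So nonnegative capacities $y$ on $K$ are feasible if and only if
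$$y_e+y_f\ge\Delta(e,f)\quad\text{for all distinct }e,f\in E(K).\tag{16}$$

We need two lemmas. A *split* of a set $X$ is a division of $X$ into two possibly empty sides. Two splits *cross* if each side of one meets each side of the other.

**Lemma 17.** *Let $X$ be a finite set with a finite family of weighted splits, each of which crosses at most one other member of the family. Let $\Delta(a,b)$ be the total weight of the splits that separate $a$ and $b$, and let $r\in\mathbb R^X$. Then the graph on $X$ in which distinct $a,b$ are adjacent when $r_a+r_b<\Delta(a,b)$ is perfect.*

*Proof.* The hypothesis passes to subsets of $X$. By the strong perfect graph theorem [7], it is enough to show that neither the graph nor its complement is a chordless cycle of length at least five. Let $|X|\ge5$.

Fix $\rho\in X$, and let $A_j$ be the side of the $j$-th split that avoids $\rho$. Say that two sets *overlap* if they meet and neither contains the other. Two splits cross exactly when their sets $A_j$ overlap. Call a subset of $X\setminus\{\rho\}$ *free* if it overlaps no $A_j$. Since $X\setminus\{\rho\}$ is free, we can choose $Y$ inclusionwise minimal among the free sets with at least two elements.

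We claim that $|Y|\le3$. If no $A_j$ with $|A_j|\ge2$ is a proper subset of $Y$, then every two-element subset of $Y$ is free, and $|Y|=2$. Otherwise let $A$ be such a set. By minimality it overlaps another member $A'$ of the family. The set $A'$ meets $Y$ and does not contain it, so $A'\subseteq Y$.

No further member overlaps $A$ or $A'$. Each further member therefore contains $A\cup A'$, is disjoint from it, or lies in one of $A\cap A'$, $A\setminus A'$ and $A'\setminus A$. It follows that these three sets and their union are free. By minimality, the three sets are singletons and their union is $Y$. This proves the claim.

Let $a,b\in Y$. If the $j$-th split separates $a$ and $b$, then $A_j\subseteq Y$. Hence $\Delta(a,z)-\Delta(b,z)$ has the same value for all $z\notin Y$. Consequently the neighborhoods of $a$ and $b$ outside $Y$ are nested, both in the graph and in its complement.

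No set $Y$ of two or three nodes in a chordless cycle of length at least five has this property. If $Y$ is stable, its nodes have different two-element neighborhoods outside $Y$. Otherwise, the two ends of a longest path within $Y$ each have exactly one neighbor outside $Y$, and these neighbors differ. □

**Lemma 18.** *If $z\in\mathrm{MSUN}_\emptyset$, $x\ge z$, and $x$ satisfies (1), then $x\in\mathrm{MSUN}_\emptyset$.*

*Proof.* Let $\ell$ be a random feasible design whose 0/1 vector has mean $z$. Put $z_e^0=1$ and $z_e^{T_e+1}=0$. Given $\ell$, choose $\theta_e$ uniformly in $(z_e^{\ell_e+1},z_e^{\ell_e}]$. Then $\theta_e$ is uniform on $(0,1]$, and $\ell_e$ is the number of $t\ge1$ with $z_e^t\ge\theta_e$. Let $\ell'_e$ be the number of $t\ge 1$ with $x_e^t\ge\theta_e$. The design $\ell'\ge\ell$ is feasible, and its 0/1 vector has mean $x$. □

### 5.2. The characterization

**Theorem 19.** *For a connected supply graph $G$ and a demand graph $H$, the following statements are equivalent.*

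*(i) For all capacities and demand values, $\mathrm{MSUN}_\emptyset$ is described by (1) and the partition inequalities.*

*(ii) For all capacities and demand values, $\mathrm{MSUN}_\emptyset$ is described by (1) and the partition inequalities with connected shores.*

*(iii) Every block that has a chord is a single edge or a cycle, and in each such cycle every chord crosses at most one other chord.*

*Proof.* Since partition inequalities are valid, (ii) implies (i).

(iii) ⇒ (ii): It suffices to treat one block $K$. If $K$ has no chord, all designs are feasible, and (1) describes their convex hull. If $K$ is a single edge $e$ with a chord, we add $x_e^t\ge1$ for those $t$ for which $M_e^{t-1}$ is less than the weight of the chord. These are partition inequalities with $p=2$.

Let $K$ be a cycle. Define a graph $\Gamma$ on the pairs $(e,t)\in I$ with $e\in E(K)$ by joining $(e,s)$ and $(f,t)$ when
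$$M_e^{s-1}+M_f^{t-1}<\Delta(e,f).$$
The chords induce splits of the node set of $\Gamma$, so $\Gamma$ is perfect by Lemma 17. As $\Delta(e,e)=0$, a clique $B$ of size $p\ge2$ is a band on $p$ different edges. Deleting these edges leaves $p$ connected shores. The graph $\hat G$ is then a cycle, whose minimal cuts are the pairs of its edges. So $B$ is deficient.

Suppose that $x$ satisfies (1) and all partition inequalities with connected shores. Then $\mathbf 1-x$ is nonnegative and has sum at most 1 on every clique of $\Gamma$. For a perfect graph these constraints describe the stable set polytope [8]. Thus $x$ is a convex combination of incidence vectors of node covers of $\Gamma$.

For such a cover $C$, let $\ell_e$ be the largest $t\geq 0$ with $(e,1),\dots,(e,t)\in C$. The 0/1 vector of $\ell$ is at most $\chi^C$. If $\ell$ violated (16) for $e$ and $f$, neither edge would be at its top level, and $(e,\ell_e+1)$ and $(f,\ell_f+1)$ would be adjacent nodes outside $C$. So $\ell$ is feasible. Hence $x$ dominates a point of the polytope, and Lemma 18 applies.

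(i) ⇒ (iii): Suppose that (iii) fails. We construct data and a point $\bar x\notin\mathrm{MSUN}_\emptyset$ that satisfies (1) and all partition inequalities.

Call a partition inequality *reduced* if $\bar x_e^{t_e}<1$ for all $e\in\hat E$. It is enough to check reduced inequalities. Indeed, suppose that a violated inequality has $\bar x_e^{t_e}=1$. Then $p\ge3$, and we may merge the two shores joined by $e$. Every bond of the new partition is a bond of the old one, so the restricted band is deficient. The right-hand side drops by one and the left-hand side by at least one. The new inequality is thus violated too.

*Case 1: a block $K$ has a chord $\{v,w\}$ and is neither an edge nor a cycle.* Then $K$ contains a cycle $C$ through $v$ and $w$. It also contains a path $P$ that joins distinct nodes $a,b$ of $C$ and has no edge or inner node in $C$. The pairs $\{v,w\}$ and $\{a,b\}$ each divide $E(C)$ into two nonempty sides, so some two edges of $C$ are separated by both divisions.

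Delete these two edges and one edge of $P$ from $C\cup P$. Two connected parts remain. They separate $v$ from $w$, and each of the three deleted edges joins them. Extend the parts to a partition of $K$ into two connected sets, and take preimages under $\pi_K$. We get a set $U$ such that $G[U]$ and $G[V\setminus U]$ are connected, $F=\delta_G(U)$ has at least three edges, and $\delta_H(U)\neq\emptyset$.

Choose any demand values. Give the edges of $F$ the positive capacities $d(\delta_H(U))/2$ and $d(D)$, and give all other edges only $d(D)$. Every feasible design satisfies
$$\sum_{e\in F}(x_e^1+x_e^2)\ge2.$$
Put $\bar x_e^1=1$ outside $F$ and $\bar x_e^1=1/2$ on three edges of $F$, and let all other coordinates be 0. This point satisfies (1) and violates the last inequality.

A reduced partition inequality has $\hat E\subseteq F$, so its partition is $\{U,V\setminus U\}$. By deficiency, at most one edge has $t_e=2$. Hence $\bar x(B)\ge1$, as required.

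*Case 2: a block $K$ is a cycle in which a chord $c$ crosses two chords $c'$ and $c''$.* Each of $c',c''$ has one end in the interior of each side of $c$. On at least one side $Q$ these ends differ. Traverse the cycle starting with $Q$, and assume that the end of $c'$ is met first.

Let $f_1$ and $f_3$ be the first and last edges of $Q$, and let $f_2$ be an edge of $Q$ between the two ends. Let $f_4$ and $f_5$ be the first and last edges of the other side. The chords $c,c',c''$ split the indices as
$$123\mid45,\qquad 234\mid51,\qquad 34\mid512.$$

For each of the three chords, give the value 4 to one demand that projects onto it. Give the remaining demands positive values of total at most 1. Let $f_1,\dots,f_5$ have first capacities $3,2,3,5,5$ and second capacity $d(D)$. All other edges have only the capacity $d(D)$. If $\Delta_0$ is the contribution of the three chosen demands to $\Delta$, then $\Delta_0\le\Delta\le\Delta_0+1$, and the values are as follows.

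| $ij$ | 12 | 23 | 34 | 45 | 51 | 13 | 35 | 52 | 24 | 41 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\Delta_0(f_i,f_j)$ | 4 | 4 | 4 | 8 | 4 | 8 | 12 | 8 | 8 | 12 |
| $M^1_{f_i}+M^1_{f_j}$ | 5 | 5 | 8 | 10 | 8 | 6 | 8 | 7 | 7 | 8 |

So the first capacities satisfy (16) for the cyclically consecutive pairs and violate it for the other five pairs. The latter form a cycle of length five. Hence every feasible design satisfies $\sum_i x_{f_i}^2\ge3$. Put $\bar x_{f_i}^2=1/2$ for $i=1,\dots,5$, and let all other coordinates be 1. Then $\bar x$ satisfies (1) and lies outside $\mathrm{MSUN}_\emptyset$.

The band of a reduced partition inequality consists of $h\le5$ of the pairs $(f_i,2)$. All degrees of $\hat G$ are even, because $\hat E\subseteq E(K)$ and a cut meets a cycle in an even number of edges. Since $\hat G$ is connected, $h\ge p$.

If $\bar x$ violates the inequality, then $h<2p-2$. So either $h=p\ge3$ and $\hat G$ is a cycle, or $(h,p)=(5,4)$ and $\hat G$ consists of a triangle and a 2-cycle with one common node. In both cases there are three edges any two of which form the cut of a $\mathscr P$-bond. Two of any three edges $f_i$ are cyclically consecutive, and their bond has nonpositive deficit. This contradicts deficiency. □

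For instance, (iii) holds if all blocks of $G$ are edges or cycles and either all demands share a hub or the demands have at most four end nodes altogether. Whenever (iii) and (2) hold, Theorem 12 lists all facets other than ordering constraints. This is the case in Example 13.

### 5.3. Cycles with arbitrary demands

When chords cross more often, further inequalities may be needed, but optimization remains easy. We reduce it to bipartite subproblems, following the idea of the maximum clique algorithms for circular-arc graphs [11] and unit disk graphs [9].

**Proposition 20.** *If every block that has a chord is an edge or a cycle, then any linear function can be minimized over $\mathrm{MSUN}_\emptyset$ in polynomial time.*

*Proof.* Only a cycle $K$ needs attention. For edges $e,g,h,f$ in this cyclic order, we have Kalmanson's inequality [13]
$$\Delta(e,h)+\Delta(g,f)\ge\Delta(e,f)+\Delta(g,h),\tag{21}$$
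as one checks for each chord separately.

Fix $e$. For $f\ne e$ and $0\le t\le T_f$, put $\beta=M_f^t$ and $\gamma=\Delta(e,f)-\beta$. Let $X_{f,t}$ be the set of designs whose capacities $y$ satisfy
$$y_e\ge\gamma,\qquad y_f\ge\beta,\qquad y_g\ge\max\{\Delta(e,g)-\gamma,\ \Delta(f,g)-\beta\}\quad(g\ne e,f),$$
and also satisfy (16) for all pairs of edges on different paths of $K-\{e,f\}$.

These designs are feasible. Pairs that contain $e$ or $f$ satisfy (16) by the lower bounds. For $g,h$ on the same path, in the order $e,g,h,f$, inequality (21) gives
$$y_g+y_h\ge\Delta(f,g)+\Delta(e,h)-\Delta(e,f)\ge\Delta(g,h).$$
Conversely, a feasible design $\ell$ belongs to $X_{f,\ell_f}$ when $f\neq e$ maximizes $\Delta(e,f)-y_f$.

It remains to optimize over each $X_{f,t}$. The set is empty if a lower bound exceeds the top capacity of its edge. Otherwise it consists of the integer solutions of (1), of equations that fix some variables to 1, and of the inequalities $x_g^s+x_h^{s'}\ge1$ for those $g,h$ on different paths with $M_g^{s-1}+M_h^{s'-1}<\Delta(g,h)$. Complement the variables on one of the two paths. Every constraint then bounds one variable or compares two variables. The system is totally unimodular, so linear programming solves the problem. □

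## 6. Conclusions and future work

For the model without failures, we have found the exact facet conditions for partition inequalities with connected shores in the full-dimensional case. We have also found the pairs of graphs on which these inequalities and the ordering constraints always suffice. For arbitrary failure states and full dimension, every 0/1 connectivity facet with positive right-hand side gives a facet on each maximal valid band.

Several questions remain. For disconnected shores and for survivable networks, our exact conditions refer to feasibility tests, and it would be useful to know when cuts can replace them. An explicit description of $\mathrm{MSUN}_\emptyset$ for cycles with arbitrary demands is missing, although Proposition 20 suggests that one may be within reach. Finally, one may ask for an analogue of Theorem 19 under single edge failures.
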